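# Jackpots for the self-respecting worker: Sharp limits of pay design in the gig economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bihary, Csóka, Kerényi and Szimayer study linear contracts for a gig worker whose wage demand is a moving average of his past net payoffs. We determine how far their second-best solution can be improved without raising their ceiling on the variance of pay. The worker is risk neutral, and the maximum output share $\bar s$ is at least one. As his sensitivity $\kappa$ grows, linear contracts earn a profit of order $(\log\kappa)^{3/2}/\kappa$. Adding a fair jackpot raises this to order $(\kappa\log\kappa)^{-1/2}$. No pay scheme within the ceiling improves even the leading constant. The worker's long-run utility also rises by an unbounded factor, and unemployment tends to one half instead of one. More generally, whenever $\kappa$ or $\bar s$ is large, optimal long-run profit, unemployment and utility are asymptotically explicit functions of a single index, expressed through the Airy function. When gigs are short, a deterministic quota bonus can replace the jackpot.

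**Keywords:** Gig economy, Dynamic contracts, Reference dependence, Lotteries, Ergodic control

**JEL Classification:** C61, D86, D91, J33, J64

## 1 Introduction

Gig workers often receive irregular bonuses on top of a piece rate, and some liken their pay to gambling (Dubal, 2023). Such bonuses can affect more than current effort. If a worker judges new offers against his recent earnings, the distribution of today's pay determines what he will demand tomorrow.

Bihary, Csóka, Kerényi and Szimayer (2019), henceforth BCKS, model this feedback. Their worker (the agent, he) rejects any offer below a *reference value*, an exponentially weighted average of his past net payoffs. Their employer (the principal, she) induces effort with a share of output. The share makes the reference value fluctuate, and she suspends employment when it becomes too high. BCKS characterize the optimal linear contract and find numerically that high sensitivity erodes profit. We know of no earlier result on nonlinear pay in this model, or on the rate of this erosion.

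We ask how much of the loss is unavoidable. The maximum share $\bar s$ in BCKS amounts to a ceiling on the variance of pay. We keep this ceiling and their risk-neutral agent, assume $\bar s\ge1$, and drop linearity. Our main contribution is a lower bound on the principal's loss under all history-dependent pay schemes within the ceiling, together with a simple scheme that attains it asymptotically. The scheme deducts the price of a fair lottery from the wage. The deduction pulls the reference value down steadily, while a win is forgotten in a time that is only logarithmic in the prize.

The table shows two limiting cases. Long-run profit is measured relative to the first best, and $\theta$ is proportional to the agent's sensitivity.

| Pay | Profit as $\theta\to\infty$, $\bar s$ fixed | Loss as $\bar s\to\infty$, $\theta$ fixed |
|---|---|---|
| Linear | $\bar s\,(\tfrac23\log\theta)^{3/2}/\theta$ | bounded away from zero |
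| Any with continuous paths | $\bar s\,(\tfrac23\log\theta)^{3/2}/\theta$ | $\sqrt3\,(\theta/\bar s)^{1/3}$ |
| Any | $\bar s\sqrt{3/(\theta\log\theta)}$ | $1.0187\ldots\times\big(4\theta\log\bar s/(3\bar s^2)\big)^{1/3}$ |

Our analysis connects to three lines of work. The first is randomization. The use of lotteries to exploit a nonconcavity goes back to Friedman and Savage (1948), and Arnott and Stiglitz (1988) study random contracts under moral hazard. Herweg, Müller and Weinschenk (2010) and Ho (2021) derive bonus and random contracts from loss aversion, whereas our agent is indifferent to current risk.

The second concerns the reach of the linearity result of Holmström and Milgrom (1987). Hellwig and Schmidt (2002) and Sadzik and Stacchetti (2015) examine short periods, and Mirrlees (1999) conditions pay on Gaussian tail events. We also use a tail event, but as a source of randomness with vanishing effect on effort.

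The third quantifies the gap between linear and optimal contracts, as Dütting, Roughgarden and Talgam-Cohen (2019) do in static models. Our gap is dynamic, since in a single gig a linear contract is first best. The proofs use the standard verification method of stochastic control, and the work lies in constructing matching test functions.

## 2 Model setup

We start from the hidden-effort model of BCKS. The indicator $\chi_t$ equals one during employment. Effort $a_t$ costs $\alpha a_t^2/2$ per unit of time, and output follows $dX_t=\chi_t(a_t\,dt+\sigma\,dB_t)$. We allow the wage
$$dW_t=\chi_t(s_t\,dX_t+f_t\,dt)+\sigma\,dM_t .$$
Here $s_t\ge0$ is the share and $f_t\in\mathbb R$ is the fixed pay. The *lottery* $M$ is a square-integrable martingale, possibly with jumps, with $\langle M,B\rangle=0$ and $d\langle M\rangle_t=m_t\,dt$.

BCKS take $M=0$ and $s_t\le\bar s$. We require $s_t^2+m_t\le\bar s^2$, which is the same ceiling on the variance rate of pay. By the Kunita–Watanabe decomposition, this covers every wage process within the ceiling that has an absolutely continuous drift and a nonnegative covariance rate with output. **Throughout, $\bar s\ge1$.**

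The agent is myopic and risk neutral. Effort does not affect the fairness of the lottery, so he chooses $a_t=s_t/\alpha$. Let $U$ be his accumulated wage net of effort costs, and let $u_t$ be its drift. He accepts an offer if $u_t\ge R_{t-}$, where
$$dR_t=\kappa(dU_t-R_t\,dt)+dL_t .$$
The process $L$ is the Skorokhod regulator that keeps $R\ge0$. As in BCKS, reflection at this floor is costless to the principal.

We measure time in units of $1/\kappa$ and payoff rates in units of the first-best profit $1/(2\alpha)$. With $\rho$ denoting the principal's discount rate, put
$$\theta=2\alpha^2\sigma^2\kappa,\qquad \delta=\rho/\kappa .$$
A *policy* consists of a lottery and predictable processes $\chi\in\{0,1\}$ and $s,m,u\ge0$ on some filtered probability space, with $E\int_0^tu_v\,dv<\infty$ and
$$dR_t=(u_t-R_t)\,dt+\sqrt{2\theta}\,(s_t\,dB_t+dM_t)+dL_t, \tag{1}$$
$$s_t^2+m_t\le\chi_t\bar s^2,\qquad u_t\ge R_{t-}\ \text{ if }\chi_t=1,\qquad u_t=0\ \text{ if }\chi_t=0. \tag{2}$$
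The initial value $R_0$ is deterministic. The principal's expected profit rate is $p_t=2s_t-s_t^2-u_t\le1$. A policy is *linear* if $M=0$ and *continuous* if $M$ has continuous paths.

Let $\hat p_t$, $\hat u_t$ and $\nu_t$ be the expected averages of $p$, $u$ and $1-\chi$ over $[0,t]$. The *average profit* is $\hat p=\liminf_{t\to\infty}\hat p_t$. The *average utility* $\hat u$ and the *unemployment rate* $\nu$ denote arbitrary limit points of $\hat u_t$ and $\nu_t$.

We write $P$, $P^{c}$ and $P^{lin}$ for the supremum of $\hat p$ over all, continuous and linear policies. Our bounds on these quantities are uniform in $R_0$. The discounted value $V(R_0)$ is the supremum of $E\int_0^\infty\delta e^{-\delta t}p_t\,dt$. Restricting to linear policies gives the second-best value $V^{SB}$ of BCKS.

## 3 Bounds for the principal's control problem

All proofs are in the Appendix. We write $x\sim y$ when $x/y\to1$.

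### 3.1 Linear and continuous pay

Without jumps, the long-run problem has an exact solution. For $v>0$, define
$$\psi^{lin}(v)=\begin{cases}1/v-1,&v\le\bar s,\\ (2\bar s-\bar s^2-v)/\bar s^2,&v>\bar s,\end{cases}\qquad \psi^{c}(v)=\begin{cases}1/v-1,&v\le1,\\ (1-v)/\bar s^2,&v>1.\end{cases}$$

**Proposition 1.** *With the corresponding function $\psi$, each of $P^{lin}$ and $P^c$ is the unique solution $g\in(0,1)$ of*
$$\theta g=\max_{b\ge0}\ b\int_0^b\psi(g+r)\,dr. \tag{3}$$
*Both are strictly decreasing in $\theta$. For fixed $\bar s$ and $\theta\to\infty$,*
$$P^{lin}\sim P^c\sim \bar s\,\big(\tfrac23\log\theta\big)^{3/2}/\theta .$$
*For fixed $\theta$, we have $\sup_{\bar s}P^{lin}<1$, while $1-P^c\sim\sqrt3\,(\theta/\bar s)^{1/3}$ as $\bar s\to\infty$.*

BCKS report a hump-shaped relation between sensitivity and average profit under their discounted-optimal policy. The largest attainable average profit has no hump, so the rising part of their curve reflects discounting. Note also that $P^c=P^{lin}$ when $\bar s=1$. In that case any long-run gain from randomization requires jumps.

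### 3.2 General pay

Jumps always raise the discounted value.

**Proposition 2.** *For all $\theta,\delta>0$, $\bar s\ge1$ and $r\ge0$, we have $V(r)>V^{SB}(r)$.*

To measure the possible gain, let $\phi=-\mathrm{Ai}'/\mathrm{Ai}$, where $\mathrm{Ai}$ is the Airy function. Let $z_0=-1.0187\ldots$ be the largest zero of $\mathrm{Ai}'$. Define $G$ parametrically by
$$G\!\left(\frac{\Gamma(z)}{4\phi(z)^3}\right)=\Gamma(z),\qquad \Gamma(z)=1+2z\phi(z)-2\phi(z)^3,\qquad z>z_0 .$$
Lemma 2 shows that $G$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, with
$$G(\Lambda)\sim\sqrt\Lambda\quad(\Lambda\to0),\qquad 1-G(\Lambda)\sim|z_0|\,(2/\Lambda)^{1/3}\quad(\Lambda\to\infty). \tag{4}$$
The parameters enter through one index $\Lambda$, given by
$$n=\theta+\bar s^2,\qquad \ell=\tfrac13\log n,\qquad \Lambda=\frac{\bar s^2}{\theta\ell}.$$

The following is our main result.

**Proposition 3.** *As $n\to\infty$, uniformly over $\theta>0$ and $\bar s\ge1$,*
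$$P\sim G(\Lambda)\qquad\text{and}\qquad 1-P\sim1-G(\Lambda). \tag{5}$$
*Both relations are attained by policies of the following form. During employment, the agent receives expected utility $R_t$ through fixed pay, a share, and a fairly priced positive jackpot. There is a level $r_1$ such that employment stops when $R_t\ge2r_1$ and resumes when $R_t=r_1$.*

The mechanism is as follows. Suppose that the principal spends the variance allowance $m$ on a lottery whose price gives $R$ the drift $-\theta\mu$. Fairness then fixes the prize at $2m/\mu$ and its arrival rate at $\theta\mu^2/(2m)$. Each win is followed by a pause of length approximately $\ell$. She can therefore buy downward drift at a quadratic cost, and the resulting control problem is solved by the Airy function.

By (5), when $n\to\infty$ the principal approaches the first best exactly if $\Lambda\to\infty$. Her profit vanishes exactly if $\Lambda\to0$.

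### 3.3 Quota bonuses

The principal needs no randomization device if gigs have a small positive length $\Delta$. In our units, effort $a$ then costs $a^2\Delta$ and produces $x=2a\Delta+\sqrt{2\theta\Delta}\,Z$, where $Z$ is standard normal and independent across gigs. The agent accepts a schedule $w(x)$ if his maximal expected net payoff is at least $R\Delta$. After a net payoff $U$, his reference value becomes $((1-\Delta)R+U)^+$.

**Proposition 4.** *Let $\epsilon>0$, let $n$ be sufficiently large given $\epsilon$, and let $\Delta$ be sufficiently small given $\epsilon$, $\theta$ and $\bar s$. Then the principal can earn an average profit of at least $G(\Lambda)-\epsilon\,G(\Lambda)(1-G(\Lambda))$ per unit of time with schedules*
$$w(x)=f+sx+j\,\mathbb 1_{x\ge x_0},\qquad s,j>0,\qquad \operatorname{Var}w\le2\theta\bar s^2\Delta,$$
*whose terms depend on the current reference value. This holds for every best response of the agent.*

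## 4 Unemployment and utility in the long run

Call a sequence of policies *asymptotically optimal* if $n\to\infty$ and (5) holds with $\hat p$ in place of $P$. All such sequences have the same consequences for the agent. Let $\varepsilon(\Lambda)=\Lambda G'(\Lambda)/G(\Lambda)$ be the elasticity of $G$.

**Proposition 5.** *Every asymptotically optimal sequence satisfies*
$$\nu\sim\varepsilon(\Lambda)\qquad\text{and}\qquad\hat u\sim2\,\nu\,\hat p .$$
*Moreover, $\varepsilon(\Lambda)\to\frac12$ as $\Lambda\to0$, and $\varepsilon(\Lambda)\sim\frac13(1-G(\Lambda))$ as $\Lambda\to\infty$.*

When the index is small, the agent works half of the time and receives half of the realized surplus. When it is large, his utility vanishes and the principal extracts almost the whole first-best surplus.

## 5 Agent's sensitivity and the gain from jackpots

We now vary sensitivity alone, as BCKS do. The comparison then extends to their discounted criterion.

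**Proposition 6.** *Fix $\alpha,\sigma,\rho>0$, $\bar s\ge1$ and $r\ge0$, and let $\kappa\to\infty$.*

*(i) The discounted values satisfy*
$$V(r)\sim P\sim\bar s\sqrt{\frac{3}{\theta\log\theta}},\qquad V^{SB}(r)\sim P^{lin},\qquad \frac{V(r)}{V^{SB}(r)}\sim\frac{9}{2\sqrt2}\,\frac{\sqrt\theta}{(\log\theta)^2}.$$

*(ii) Asymptotically optimal policies have $\nu\to\frac12$ and $\hat u\sim P$. Linear policies with $\hat p\sim P^{lin}$ have $\nu\to1$ and $\hat u\sim2P^{lin}$.*

*(iii) Every linear policy with $\hat p\ge0$ has $\hat u\le(8+o(1))P^{lin}$.*

In the long run, both parties thus gain an unbounded factor over every linear policy that breaks even. High sensitivity still drives profit to zero, but up to logarithms the unavoidable rate is $\kappa^{-1/2}$ rather than $\kappa^{-1}$.

## 6 Conclusion

With a backward-looking wage demand, the skewness of pay matters even to risk-neutral parties. A share and one jackpot are asymptotically optimal among all schemes within the variance ceiling of BCKS, and linear contracts can fall short by an unbounded factor.

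Propositions 3–6 are asymptotic, and convergence may be slow. At the baseline calibration of BCKS, where $\theta=0.0032$ and $\bar s=1$, we show that jackpots help but not by how much. We also do not cover the risk-averse agent of their appendix, who would charge a premium for the lottery.

## Appendix

The letter $C$ denotes positive absolute constants, and $x\asymp y$ means $1/C\le x/y\le C$.

### A.1 Verification

**Lemma 1.** *Let $h\in C^1(\mathbb R)$ vanish on $(-\infty,0]$. Suppose that $h'$ is nonnegative, Lipschitz and piecewise $C^1$, with right derivative $h''$, and that $rh'(r)\le c$. Put*
$$J(r)=\sup_{x\ne0}\ x^{-2}\,[h(r)+xh'(r)-h(r+x)]^+ .$$
*Assume that for all $r,s,m\ge0$ with $s^2+m\le\bar s^2$,*
$$2s-s^2-r-s^2h''(r)+2mJ(r)\le g. \tag{6}$$
*Then, for any $\theta>0$, every policy satisfies*
$$\hat p_t\le g(1-\nu_t)+(c/\theta)\,\nu_t+o(1)\qquad(t\to\infty). \tag{7}$$
*If also $c=g\theta$ and $h'\le\theta$, then*
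$$t\hat p_t\le gt+g+g\log\big(1+(R_0+4\bar s\sqrt{2\theta t})/g\big). \tag{8}$$
*For continuous policies, $2J$ may be replaced by $-h''$ in (6). For linear policies, only $m=0$ is needed.*

*Proof.* Let $N$ be the martingale term in (1). Itô's formula holds for semimartingales and functions with a Lipschitz derivative, with any Borel version of the second derivative (Protter, 2005, Chapter IV, Theorem 71).

The regulator drops out of the formula for $h(R)$. Its continuous part acts only where $h'(R)=h'(0)=0$. At a jump, $R=(R_-+\Delta N)^+$, so $h(R)=h(R_-+\Delta N)$.

Each jump therefore contributes a second-order term of at least $-J(R_-)(\Delta N)^2$. The continuous part of $M$ contributes $\theta h''d[M]^c\ge-2\theta J\,d[M]^c$. Since $h'$, $h''$ and $J$ are bounded and $\langle M,B\rangle=0$,
$$\frac{Eh(R_t)-h(R_0)}{\theta}\ge E\int_0^t\Big(\frac{(u-R)h'(R)}{\theta}+s^2h''(R)-2mJ(R)\Big)dv .$$
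For continuous $M$, equality holds with $-h''$ in place of $2J$.

During employment, (2) and (6) bound the integrand below by $p+(u-R)-g$. Otherwise it is at least $-c/\theta$. With $A_t=\int_0^t\chi(u-R)\,dv$, we obtain
$$t\hat p_t\le gt(1-\nu_t)+(c/\theta)\,t\nu_t+E[h(R_t)/\theta-A_t].$$
Let $N_t^*=\sup_{v\le t}|N_v|$. Skorokhod's formula gives $R_t\le R_0+A_t+2N_t^*$, and Doob's inequality gives $EN^*_t\le2\bar s\sqrt{2\theta t}$. As $h(r)/\theta-r$ is bounded above on $[0,\infty)$, (7) follows.

Under the additional assumptions, $h(R_t)/\theta-A_t\le h(R_0+2N_t^*)/\theta$ and $h(r)/\theta\le g+g\log(1+r/g)$. Jensen's inequality yields (8). ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* In each class, $\psi(v)$ is the maximum of $(2s-s^2-v)/(s^2+m)$ over the feasible pairs $(s,m)\ne(0,0)$. The linear maximizer is $s=\min(v,\bar s)$. The continuous maximizer is $(v,0)$ for $v\le1$ and $(1,\bar s^2-1)$ otherwise.

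The function $\psi$ is continuous and decreasing, vanishes at $1$, and tends to $-\infty$. Hence the right-hand side $F(g)$ of (3) is continuous, nonincreasing, positive on $(0,1)$, and zero at $1$. So (3) has a unique root $g$, which decreases strictly in $\theta$.

Put $\Psi(r)=\int_0^r\psi(g+v)\,dv$, and let $b>0$ be a maximizer in (3). Define $h'=\Psi$ on $[0,b]$ and $h'(r)=g\theta/r$ for $r\ge b$. Then $rh'\le g\theta$, and $h'\ge0$ by concavity of $\Psi$. For $r\ge b$, the first-order condition at $b$ gives
$$h''(r)\ge-g\theta/b^2=\psi(g+b)\ge\psi(g+r).$$
Thus $h''(r)\ge\psi(g+r)$ for all $r\ge0$, and Lemma 1 gives $\hat p\le g$.

Conversely, fix $b'\in(0,b)$. Employ the agent with $u=R$ and the maximizer for $v=g+R$ until $R\ge b$. Then pause until $R=b'$, and repeat. During employment, $R$ is a time-changed reflected Brownian motion, with variance rate bounded above and away from zero. The drift of $h(R)/\theta$ is $p-g$ during employment. In pauses it is at most $-g'$, where $g'=\min_{[b',b]}rh'(r)/\theta\le g$. Hence
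$$t\hat p_t\ge g't-h(R_0)/\theta, \tag{9}$$
and $g'\to g$ as $b'\uparrow b$.

Now fix $\bar s$ and let $\theta\to\infty$, so that $g\to0$. For $r\ge1$ we have $\Psi(r)=\log(1/g)-r^2/(2\bar s^2)+O(r)$, and for $r\le1$ we have $r\Psi(r)\le\log(1/g)$. Maximizing gives $F(g)\sim\bar s(\frac23\log(1/g))^{3/2}$. By (3), $\log(1/g)\sim\log\theta$, which proves the first asymptotic formula.

Next fix $\theta$. Since $\psi^{lin}(v)\le1/v-1$, the value $P^{lin}$ is at most the root of (3) for the function $1/v-1$. That root is less than one and does not depend on $\bar s$.

In the continuous class, put $D=\log(1/g)-(1-g)$. Then
$$F(g)=\max_{x\ge0}\,(1-g+x)\Big(D-\frac{x^2}{2\bar s^2}\Big)=\bar s\,(2D/3)^{3/2}+O(D),$$
with a nonnegative remainder. As $\bar s\to\infty$, (3) forces $D\to0$. Hence $g\to1$, $D\sim(1-g)^2/2$ and $\bar s(1-g)^3\to3^{3/2}\theta$. ∎

*Proof of Proposition 2.* Write $v=V^{SB}$, so that $0\le v\le1$. We use Proposition 2 of BCKS. In our units it states that $v\in C^2(0,\infty)$ and $v'(0+)=0$, and that it is optimal to employ below a threshold $\bar r>0$ with $u=r$ and $s=\min(\bar s,r+v)$. On $(0,\bar r)$,
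$$(\theta/\delta)\,s^2v''=r+v-(2s-s^2).$$

Suppose that $v(0+)=1$. Then $r+v>1$ for small $r>0$, so $v''>0$ and $v>1$ there, which is impossible. Hence $s=r+v<1$ and $v''<0$ near zero. There is thus a compact interval $I\subset(0,\bar r)$ of positive length on which $s<1$ and $v'<0$.

Choose $j$ with $-jv'\ge2$ on $I$. For small $\lambda>0$, a fairly priced prize $j$ with arrival rate $\lambda$ satisfies (2) on $I$. It raises the drift of $v(R)$ by
$$\lambda\,[v(r+j)-v(r)-jv'(r)]\ge\lambda .$$
Add this lottery to the optimal linear policy from the first visit to the midpoint of $I$ until the next exit from $I$. The visit has positive probability, because $R$ decays above $\bar r$ and is a nondegenerate diffusion below it. By Itô's formula, discounted profit rises by at least $\lambda$ times the expected discounted duration of the lottery, which is positive. ∎

### A.3 The Airy solution

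**Lemma 2.** *The function $G$ is a smooth increasing bijection from $(0,\infty)$ to $(0,1)$. It satisfies (4) and the last sentence of Proposition 5. Moreover,*
$$\Lambda\asymp G^2(1-G)^{-3},\qquad1+\Lambda\asymp(1-G)^{-3},\qquad\varepsilon\asymp1-G, \tag{10}$$
*and $\log G$, $\log(1-G)$ and $\log\varepsilon$ are uniformly continuous functions of $\log\Lambda$.*

*Proof.* We use standard facts (Olver et al., 2010, Chapter 9). The function $\mathrm{Ai}$ solves $\mathrm{Ai}''=z\,\mathrm{Ai}$ and is entire of order $3/2$. Its zeros $z_1,z_2,\dots$ are real and below $z_0$. Also, $\phi>0$ on $(z_0,\infty)$, and $\phi(z)\sim\sqrt z$ in a sector around the positive axis.

The differential equation gives $\phi'=\phi^2-z$, so $\Gamma=1-2\phi\phi'=-\phi''$. Hadamard's factorization gives
$$\phi'(z)=\sum_{i\ge1}(z-z_i)^{-2},\qquad\Gamma(z)=2\sum_{i\ge1}(z-z_i)^{-3}.$$
Thus $\phi$ increases from $0$ to $\infty$, and $\Gamma$ decreases from $1$ to $0$ with $\Gamma'<0$. This proves the first claim and shows that
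$$\varepsilon=\frac{-\Gamma'/\Gamma}{-\Gamma'/\Gamma+3\phi'/\phi}>0 .$$

By Cauchy's estimates, the relation $\phi\sim\sqrt z$ may be differentiated. As $z\to\infty$, this gives $\Gamma\sim\frac14z^{-3/2}$ and $-\Gamma'/\Gamma\sim3\phi'/\phi\sim3/(2z)$. Hence $\Lambda\sim G^2$ and $\varepsilon\to\frac12$.

As $z\downarrow z_0$, we have $\phi'\to|z_0|$ and $-\Gamma'\to2z_0^2$. Hence $\Lambda\sim1/(4\phi^3)$, $1-G\sim2|z_0|\phi$ and $\varepsilon\sim\frac23|z_0|\phi$. The remaining claims follow from continuity and these power laws at both ends. ∎

**Lemma 3.** *Let $\Lambda^*\in[\Lambda/2,2\Lambda]$, and put*
$$g=G(\Lambda^*),\qquad\beta=\Lambda^*/(2g),\qquad y_*=(1-g)^2 .$$
*There are a smooth increasing concave bijection $Y$ of $[0,\infty)$ and a smooth function $S:[0,\infty)\to[g,1)$ with $0<S'\le1$, such that*
$$S=\frac1{1+Y'},\qquad S+\beta Y^2=r+g,\qquad S\le g+2\beta Y. \tag{11}$$
*Moreover, $\beta y_*^2\asymp g(1-g)$. For $y\ge y_*$ and $Q=Y^{-1}$,*
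$$\min(1-g,2\beta y)\le C\beta y_*y,\qquad\beta y^2\le Q(y)\le C\beta y^2. \tag{12}$$
*Finally, let $\widetilde Q$ be continuous and increasing with $Q(y)\le\widetilde Q(y)\le Q(y)+8\ell\beta y^2$. As $n\to\infty$, the root $y_1$ of $y\widetilde Q(y)=g\theta$ satisfies, uniformly,*
$$\log(y_1/y_*)=\ell+O(\log\ell). \tag{13}$$

*Proof.* Choose $z$ with $\Gamma(z)=g$ and put $q=2\phi(z)$, so that $\beta=q^{-3}$. For $\zeta\ge z$, set
$$Y=q^2(\phi(\zeta)-\phi(z)),\qquad r=q(\zeta-z)-Y,\qquad S=1-q\phi'(\zeta).$$
Then $S$ increases from $g$ to $1$, with $dr/d\zeta=qS$ and $dY/d\zeta=q(1-S)$. So $S$ and $Y$ are functions of $r\in[0,\infty)$, with $Y'=1/S-1$ and $S'=\Gamma(\zeta)/S\le1$.

Using $\phi'(\zeta)=\phi(\zeta)^2-\zeta$, both sides of the second identity in (11) equal $1+q\zeta-q^2\phi(\zeta)+q^3/4$. The inequality in (11) follows from
$$(1-S)(1+2\beta Y)=2\phi(\zeta)\phi'(\zeta)=1-\Gamma(\zeta)\ge1-g .$$

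By (10), $\beta\asymp g(1-g)^{-3}$. Thus $\beta y_*^2\asymp g(1-g)\asymp\min(1-g,2\beta y_*)$. Multiplying by $y/y_*\ge1$ gives the first part of (12). The second part follows because $Q(y)-\beta y^2=S-g$ lies in $[0,\min(1-g,2\beta y)]$.

Again by (10),
$$\frac{g\theta}{\beta y_*^3}\asymp\theta(1+\Lambda)=\theta+\frac{\bar s^2}{\ell}\in[n/\ell,\,n]$$
for large $n$. Since $\beta y^3\le y\widetilde Q(y)\le C\ell\beta y^3$ for $y\ge y_*$, (13) follows. ∎

### A.4 Proof of Proposition 3

Fix $\eta\in(0,\frac1{10})$. Below, $n$ is large in terms of $\eta$ alone.

**Step 1: the bound for all policies.** Apply Lemma 3 with $\Lambda^*=(1+\eta)^2\Lambda$ and
$$\widetilde Q(y)=Q(y)+8\ell\beta\big((y-y_2)^+\big)^2,\qquad y_2=\ell^2y_* .$$
By (13), $\log(y_1/(2y_2))\ge\ell/(1+\eta)$. Put $c=g\theta$ and $r_1=\widetilde Q(y_1)=c/y_1$. Define $h'=\widetilde Q^{-1}$ on $[0,r_1]$ and $h'(r)=c/r$ for $r\ge r_1$. This function has the regularity required in Lemma 1, and $rh'\le c$. It remains to check (6).

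*The gain from jumps.* Let $0<r<r_1$ and $y=h'(r)$. Write $D(x)=h(r)+xy-h(r+x)$. Since $h'\le y$ to the left of $r$ and $h'\ge y$ on $[r,c/y]$, we have $D(x)\le0$ unless $r+x>c/y$. In that case,
$$D(x)\le\int_{c/y}^{r+x}\Big(y-\frac cv\Big)dv\le\frac{x^2y^2}{2c}.$$
Also $h(r+x)-h(r)\ge h(c/y)-h(r_1)=c\log(y_1/y)$, so
$$D(x)\le xy-c\log(y_1/y)\le\frac{x^2y^2}{4c\log(y_1/y)} .$$
Because $\bar s^2/c=2\ell\beta/(1+\eta)^2$, these two bounds give
$$2\bar s^2J(r)\le\begin{cases}\beta y^2/(1+\eta),&y\le2y_2,\\ 2\ell\beta y^2,&y>2y_2.\end{cases}$$
For $y>2y_2$ we have $2\ell\beta y^2\le\widetilde Q(y)-Q(y)$. In both cases, therefore,
$$2\bar s^2J(r)\le\frac{\beta y^2}{1+\eta}+\widetilde Q(y)-Q(y). \tag{14}$$
This also holds at $r=0$, where $y=J(0)=0$.

*The gain from effort.* For $0\le r<r_1$ we have $h''(r)=1/\widetilde Q'(y)$. The map $x\mapsto x/(1+x)$ is 1-Lipschitz and below one on $[0,\infty)$. It sends $Q'(y)$ to $S=S(Q(y))\ge g$. Hence
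$$\max_s\,\{2s-s^2-s^2h''(r)\}=\frac{\widetilde Q'}{1+\widetilde Q'}\le S+\min\big(1-g,\,16\ell\beta(y-y_2)^+\big).$$
The last term vanishes for $y\le y_2$. For $y>y_2$, (12) bounds it by
$$C\ell\beta y_*y\le C\beta y^2/\ell\le\eta\beta y^2/(1+\eta).$$
Add (14) and subtract $r=\widetilde Q(y)$. The left-hand side of (6) is then at most $S+\beta y^2-Q(y)=g$.

*Large reference values.* Let $r\ge r_1$. Since $h''\ge-y_1^2/c$ everywhere, both $-h''(r)$ and $2J(r)$ are at most $y_1^2/c$. Also $r_1\ge(1+2\ell)\beta y_1^2$, because $y_1\ge2y_2$. The left-hand side of (6) is thus at most
$$1-r_1+2\ell\beta y_1^2\le1-\beta y_1^2 .$$
From $\Lambda\ge1/(n\ell)$ and (4) we get $g\ge C^{-1}(n\ell)^{-1/2}$. By (13),
$$\frac{\beta y_1^2}{1-g}\asymp g\,(y_1/y_*)^2\ge n^{1/6}\ell^{-C}\to\infty .$$
So $1-\beta y_1^2\le g$, and (6) holds. Lemma 1 gives
$$P\le G\big((1+\eta)^2\Lambda\big). \tag{15}$$

**Step 2: the jackpot policy.** Now apply Lemma 3 with $\Lambda^*=(1-\eta)^3\Lambda$ and $\widetilde Q=Q$. Put $r_1=Q(y_1)$, so that $r_1Y(r_1)=g\theta$. Employ the agent until $R\ge2r_1$, pause until $R=r_1$, and repeat. During employment at $R_{t-}=r$, set $u=r$ and
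$$s=\min(S(r),\eta\bar s),\qquad m=(1-\eta)\bar s^2,\qquad\mu=2(1+\eta)\beta\max\big(Y(r),\,y_*/\ell\big).$$
The lottery $\sqrt{2\theta}\,M$ pays $j=2m/\mu$ at rate $\lambda=\theta\mu^2/(2m)$ and has drift $-\theta\mu$. It is fair, and its variance rate is $2\theta m$. Also $s^2+m\le(1-\eta+\eta^2)\bar s^2<\bar s^2$.

The policy is well defined. Between jackpots, $R$ solves a reflected equation with Lipschitz coefficients on $[0,2r_1]$. The rate $\lambda$ is bounded there, and every pause lasts at least $\log2$.

Define
$$h(r)=\int_0^rY(v)\,dv,\qquad h_0(r)=h(r_1)+g\theta\log(r/r_1).$$
Let $H_t=h(R_t)$ during employment and $H_t=h_0(R_t)$ during pauses. Then $H\ge0$. Since $h_0\le h$ on $[r_1,\infty)$, with equality at $r_1$, switching regimes never raises $H$. Reflection has no effect because $Y(0)=0$.

By concavity of $Y$, we have $h(2r_1)\le4g\theta$. So immediately after a jackpot,
$$H\le g\theta\big(4+\log(2+j/r_1)\big)\le(1+\eta)g\theta\ell=:K. \tag{16}$$
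The second inequality uses (13) and
$$\frac j{r_1}\le\frac{\bar s^2\ell}{\beta y_*}\cdot\frac{y_1}{g\theta}\le4\ell^2\,\frac{y_1}{y_*}.$$

During employment, the drift of $H/\theta$ is therefore at most
$$d:=s^2Y'-\mu Y+\lambda K/\theta,\qquad\text{where}\quad\frac{\lambda K}\theta=\frac{(1+\eta)(1-\eta)^2\mu^2}{4\beta}\le\frac{\mu^2}{4(1+\eta)\beta}.$$
The choice of $\mu$ gives $\mu Y-\lambda K/\theta\ge(1+\eta)\beta(Y^2-y_*^2/\ell^2)$. Using (11),
$$p-d\ \ge\ g+\eta\beta Y^2-\frac{(S-s)^2}{S}-\frac{2\beta y_*^2}{\ell^2}.$$

If $\eta\bar s\ge1$, then $s=S$. Otherwise $\theta\ge n-\eta^{-2}$, so $\Lambda$ is small and we may assume that $g\le\eta$ and $4\beta\le\eta^2$. Wherever $s\ne S$, we then have $S>s\ge\eta\ge g$, and (11) gives
$$(S-s)^2/S\le4\beta^2Y^2/\eta\le\eta\beta Y^2 .$$
In either case,
$$p-d\ge g_-:=g-2\beta y_*^2/\ell^2=g-O\big(g(1-g)/\ell^2\big). \tag{17}$$

During pauses, $p=0$ and $H/\theta$ has drift $-g\le-g_-$. Taking expectations and using $H\ge0$, we conclude that
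$$t\hat p_t\ge g_-t-H_0/\theta. \tag{18}$$

Thus $P\ge g_-$. Combine this with (15), let $n\to\infty$, and then let $\eta\to0$. The uniform continuity in Lemma 2 gives (5). The policies above attain (5) if $\eta$ tends to zero slowly enough with $n$. ∎

### A.5 Proofs of Propositions 4–6

*Proof of Proposition 4.* Choose $\eta$ small and $n$ large enough that $g_->G(\Lambda)-\epsilon\,G(\Lambda)(1-G(\Lambda))$. Use the thresholds and the functions $s,j,\lambda$ of Step 2, ending a pause when $R\le r_1$. All estimates below are for $\Delta\to0$, uniformly in $r\in[0,2r_1]$.

Define $\omega$ by $\Pr(Z\ge\omega)=\lambda\Delta$, so that $\omega=O(\sqrt{\log(1/\Delta)})$. Set $x_0=2s\Delta+\omega\sqrt{2\theta\Delta}$. Write effort as $a=s+\tau\sqrt{\theta/(2\Delta)}$. Relative to $a=s$, the agent gains
$$-\theta\tau^2/2+j\,[\Pr(Z\ge\omega-\tau)-\lambda\Delta].$$
A best response exists and has nonnegative gain, so $0\le\tau=O(1)$.

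The normal hazard rate is at most $\omega+1$ on $(-\infty,\omega]$. Therefore $\Pr(Z\ge\omega-\tau)\le\lambda\Delta e^{(\omega+1)\tau}$, and
$$\theta\tau^2/2\le j\lambda\Delta\,\big(e^{(\omega+1)\tau}-1\big).$$
This first gives $\tau\le\Delta^{1/2-o(1)}$, and then $\tau^2=o(\Delta)$. Hence $a=s+o(1)$, and the bonus event $\mathcal A$ has probability $\lambda\Delta+o(\Delta)$.

Choose $f$ so that the agent's maximal expected net payoff is $r\Delta$. Expected profit is then $(2s-s^2-r)\Delta+o(\Delta)$. The next reference value is
$$(r+\xi+j\mathbb 1_{\mathcal A})^+,\qquad\xi=s\sqrt{2\theta\Delta}\,Z-j\Pr(\mathcal A).$$
We have $E[|\xi|;\mathcal A]=O(\omega\Delta^{3/2})=o(\Delta)$. So the wage variance is $2\theta(s^2+m)\Delta+o(\Delta)$, which is below the ceiling.

Extend $h$ to negative arguments by $h(x)=Y'(0)x^2/2$. The extension is nonnegative and has a Lipschitz second derivative. Off $\mathcal A$, the next value of $H$ is at most $h(r+\xi)$. On $\mathcal A$, (16) bounds it by $K+g\theta|\xi|/r_1$. By Taylor's formula, the expected increment of $H/\theta$ is at most $d\,\Delta+o(\Delta)$.

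In each period of a pause, the increment of $H/\theta$ is $-g\Delta+O(\Delta^2)$. This includes the last period, because $h$ and $h_0$ agree to first order at $r_1$. Summing over periods and using (17), average profit is at least $g_--o(1)$. ∎

*Proof of Proposition 5.* Write $G=G(\Lambda)$ and fix $k\in[\frac12,2]$. The pair $(k\theta,\bar s)$ has index $(1+o(1))\Lambda/k$. Apply Step 1 to this pair, with $\eta\to0$ slowly. It provides a function $h$ satisfying Lemma 1 with constants
$$g_k=G(\Lambda/k)+o\big(G(1-G)\big),\qquad c=g_kk\theta .$$

We use this function twice. Condition (6) does not involve $\theta$, so (7) applies to the given policy. Moreover, multiplying $R$, $u$ and $L$ by $\sqrt k$ turns that policy into one for the parameter $k\theta$, with profit rate $p-(\sqrt k-1)u$. The two applications give
$$\hat p\le g_k\big(1+(k-1)\nu\big),\qquad\hat p-(\sqrt k-1)\hat u\le g_k. \tag{19}$$

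Asymptotic optimality means that $\hat p=G+o(G(1-G))$. Hence
$$(k-1)\nu\ge\frac{G-G(\Lambda/k)}{G(\Lambda/k)}-o(1-G),$$
$$(\sqrt k-1)\hat u\ge G-G(\Lambda/k)-o\big(G(1-G)\big).$$
By Lemma 2, $\varepsilon\asymp1-G$, and $G-G(\Lambda/k)\sim(k-1)\varepsilon G$ as $k\to1$, uniformly in $\Lambda$. Divide the two inequalities by $\varepsilon$ and $\varepsilon G$, respectively. Let $n\to\infty$, and then let $k\to1$ from each side. This yields $\nu\sim\varepsilon$ and $\hat u\sim2\varepsilon G$. ∎

*Proof of Proposition 6.* (i) The formula for $P$ follows from (4) and (5). By Tonelli's theorem applied to $1-p$, the discounted profit of any policy equals $\delta^2\int_0^\infty e^{-\delta t}\,t\hat p_t\,dt$.

For large $\theta$, both upper-bound functions satisfy $h'\le\theta$. In Proposition 1, $h'\le\log(1/g)$. In Step 1, $h'\le g\theta/r_1$ and $r_1\ge1-g\ge g$. So (8) applies. Since $1/g$ and $1/\delta$ are $O(\theta)$, it bounds discounted profit by $g(1+O(\delta\log\theta))$, and $\delta\log\theta\to0$.

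For the lower bounds, integrate (9) and (18). Their initial terms are $O(g\log\theta)$. For (18), this uses $H_0\le g\theta(4+\log(2+r/r_1))$ and $r_1\ge\beta y_*^2\asymp g$. Letting $b'\uparrow b$ and $\eta\to0$ proves (i).

(ii) The first claim follows from Proposition 5. For linear policies, the function $h$ from Proposition 1 gives (19) for every fixed $k>0$, with $g_k=P^{lin}(k\theta)\sim P^{lin}(\theta)/k$. Taking $k=2$ in the first inequality shows that $\nu\to1$. Letting $k\to1$ from each side in the second shows that $\hat u\sim2P^{lin}$.

(iii) With $k=\frac14$, the second inequality in (19) reads $\hat p+\hat u/2\le(4+o(1))P^{lin}$. ∎
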